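# A Logarithmic Gap Between Equilibrium and Optimization Counterparts of Uncertain Convex Problems

Claude

*Autonomous unpublished manuscript*

We consider a parametric equilibrium problem on a compact convex subset of $\mathbb{R}^n$, given by saddle functions that vanish on the diagonal and have a locally bounded infimum. We look for a single problem that can replace it under all linear perturbations. Under the joint convexity assumption of the robust duality theorem of Bianchi and Pini, the solutions turn out not to depend on the parameter. Without this assumption, one equilibrium problem still attains the least possible worst-case gap. Our main result is that minimization problems lack this property: for a family of $m$ convex minimization problems, the best single convex minimization problem can be worse by a factor $(e-o(1))\ln\min\{m,n\}$. Matching upper bounds show that the constant $e$ is sharp.

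*Keywords:* Equilibrium problems, robust solutions, saddle functions, Fenchel conjugation, minimax regret, cyclic monotonicity.

*2020 Mathematics Subject Classification:* 49J40, 47H05, 90C17, 90C25.

## 1. Introduction

Let $X$ be a Euclidean space of dimension $n$ and $K\subseteq X$ a nonempty, compact and convex set. The equilibrium problem for a bifunction $F:X\times X\to\mathbb{R}$ reads

$$\text{(EP)}\qquad \text{find } \overline{x}\in K \text{ with } F(\overline{x},y)\ge 0\quad\text{for every } y\in K.$$

Since the work of Blum and Oettli [6], it has served as a common model for variational inequalities, games and minimization. The minimization of a function $c$ corresponds to $F(x,y)=c(y)-c(x)$.

In [5] Bianchi and Pini develop a Fenchel duality for (EP) when $F$ is a saddle function vanishing on the diagonal. They apply it to a family $(F_a)_{a\in A}$ with an uncertain parameter, whose robust counterpart they define through $f=\inf_{a}F_a$. Their Theorem 5.1 extends the principle "primal worst equals dual best" of [3] to this setting. To keep $f$ in the class where the duality applies, they require $F_a(x,y)$ to be jointly convex in $(y,a)$.

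This requirement is stronger than it looks: we will see that it forces all the problems of the family to have the same solutions. No other assumption can avoid this, as long as the robust problem is to remain solvable under every linear perturbation. For a parameter that affects the solutions, an error must therefore be allowed.

Accordingly, we look for one bifunction whose solutions, under every linear perturbation, approximately solve all the perturbed problems of the family. Its error cannot be smaller than the number $\rho$ obtained by choosing the best point separately for each perturbation. When $f$ is locally bounded, a bifunction in the class of [5] attains $\rho$, with no convexity in the parameter. This follows rather directly from a theorem of Martínez-Legaz and Svaiter [12] and from the correspondence between monotone operators and saddle functions (see [4] and [11]).

Our main question is whether a family of convex minimization problems has an equally good counterpart which is again a convex minimization problem. We construct a family for which the answer is negative, and we prove that its loss is asymptotically the largest possible. For at most $m$ convex functions in dimension $n$, with $f$ locally bounded, the worst ratio between the error of the best minimization problem and $\rho$ is

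$$e\ln N+O(\ln\ln N),\qquad N=\min\{m,n\}.$$

Thus equilibrium problems are needed for optimal robust counterparts even when all the data come from optimization.

The closest earlier work that we know of treats one instance at a time. Xie and Shanbhag [14] minimize the worst-case gap function of an uncertain complementarity problem. For minimization problems this gap is the maximal regret, and the minimizer of the average of $m$ scenarios is known to be within a factor $m$ of the minimax regret (see [1], and [9] for improvements by constant factors in some combinatorial problems). In our setting that argument gives the error $m\rho$, which we reduce to $(2+e\ln(m-1))\rho$. Our estimates compare worst cases over all linear perturbations, so they are not approximation ratios for a single instance. We are not aware of an earlier lower bound that applies to every convex surrogate.

Section 2 fixes the notation and collects the results that we quote. Section 3 deals with exact and approximate counterparts for saddle functions. Section 4 contains the lower bound for minimization problems, and Section 5 the matching upper bounds.

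## 2. Preliminaries

We write $X^*$ for the dual of $X$, $\delta_K$ for the indicator function of $K$, and $d_K$ for the distance from $K$. Let $\mathcal{S}$ be the class of bifunctions $F:X\times X\to\mathbb{R}$ that are concave in the first variable, convex in the second one, and satisfy $F(x,x)=0$ for all $x$. These bifunctions are continuous (see Theorem 35.1 in [13]).

For $x^*\in X^*$, the solution set of the linearly perturbed problem is

$$S_{\rm EP}(F,x^*)=\{x\in K:\ F(x,y)\ge\langle x^*,y-x\rangle\ \text{ for all } y\in K\}.$$

The class $\mathcal{S}$ is stable under these perturbations. Hence the solvability of (EP) and its equivalence with the Minty problem take the following form.

**Proposition 2.1.** (see Section 4 in [5]) *For $F\in\mathcal{S}$ and $x^*\in X^*$, the set $S_{\rm EP}(F,x^*)$ is nonempty and equals*
$$\{x\in K:\ F(y,x)\le\langle x^*,x-y\rangle\ \text{ for all } y\in K\}.$$

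**Proposition 2.2.** (see [12]) *Let $\psi:X\times X^*\to(-\infty,+\infty]$ be convex, with $\psi(y,y^*)\ge\langle y^*,y\rangle$ everywhere. Then there is a maximal monotone operator $T:X\rightrightarrows X^*$ such that*
$$\psi(y,y^*)\ge\langle y^*,x\rangle+\langle x^*,y\rangle-\langle x^*,x\rangle$$
*for all $(y,y^*)\in X\times X^*$ and $(x,x^*)\in\operatorname{gph}T$.*

Indeed, the main result of [12] states that every minimal convex majorant of the duality product is the Fitzpatrick function of a maximal monotone operator $T$, that is, the supremum of the right-hand side over $\operatorname{gph}T$. A minimal majorant below $\psi$ exists by Zorn's lemma, since the infimum of a chain of convex functions is convex.

We also use two standard facts (see Chapters 21 and 24 in [2]). A maximal monotone operator with bounded domain is surjective. The sum of two maximal monotone operators is maximal monotone if one of them has full domain.

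Throughout the paper $(F_a)_{a\in A}$ is a nonempty family satisfying:

**(B)** $F_a\in\mathcal{S}$ for every $a\in A$, and $f=\inf_{a\in A}F_a$ is bounded on bounded subsets of $X\times X$.

The boundedness is automatic if $A$ is finite. The assumption used in [5] is the following:

**(C′)** $A$ is a compact convex subset of a Euclidean space, $F_a\in\mathcal{S}$ for every $a$, and $(y,a)\mapsto F_a(x,y)$ is convex and continuous for every $x$.

It implies that $f\in\mathcal{S}$ (see Section 5 in [5]), and hence it implies (B).

Under (B) the functions $-f(\cdot,y)$, $y\in K$, are convex and uniformly bounded on a neighbourhood of $K$. We may therefore fix $L>0$ such that

$$\emptyset\ne\partial(-f(\cdot,y))(x)\subseteq B:=\{v^*\in X^*:\|v^*\|\le L\}\qquad\forall x,y\in K.\tag{1}$$

In particular, these functions are $L$-Lipschitz on $K$.

The *worst-case gap* of $x\in K$ under the perturbation $x^*$ is

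$$s(x,x^*)=\sup_{y\in K}\big(\langle x^*,y-x\rangle-f(x,y)\big).$$

For $x^*=0$ this is the function $s$ of [5]. It is nonnegative and continuous in $x$, and it vanishes exactly when $x\in S_{\rm EP}(F_a,x^*)$ for all $a$. We set

$$\rho=\sup_{x^*\in X^*}\ \min_{x\in K}s(x,x^*).$$

Note that

$$s(x,x^*)\le\sup_{K\times K}(-f)\qquad\text{if } x \text{ maximizes } \langle x^*,\cdot\rangle \text{ on } K,\tag{2}$$

so $\rho$ is finite.

## 3. Robust counterparts for saddle functions

We begin by showing that the parameter does not affect the solutions under (C′).

**Proposition 3.1.** *If $F,G\in\mathcal{S}$ and $G\le F$ on $K\times K$, then $S_{\rm EP}(G,x^*)=S_{\rm EP}(F,x^*)$ for every $x^*$. In particular, under* (C′),
$$S_{\rm EP}(F_a,x^*)=S_{\rm EP}(f,x^*)\qquad\forall a\in A,\ x^*\in X^*.$$

*Proof.* The definition gives $S_{\rm EP}(G,x^*)\subseteq S_{\rm EP}(F,x^*)$, and the description in Proposition 2.1 gives the opposite inclusion. Under (C′) we can take $G=f$ and $F=F_a$. □

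To treat other families, we measure how well a single bifunction replaces them.

**Definition 3.2.** The *error* of $G\in\mathcal{S}$ as a counterpart of $(F_a)_{a\in A}$ is
$$\operatorname{err}(G)=\sup\{s(x,x^*):\ x^*\in X^*,\ x\in S_{\rm EP}(G,x^*)\}.$$

Since the sets $S_{\rm EP}(G,x^*)$ are nonempty, we always have $\operatorname{err}(G)\ge\rho$.

**Remark 3.3.** Without perturbations the notion would be trivial, because every point of $K$ is the unique minimizer of some convex function. With them, the guarantee survives the addition of any known term or constraint.

Indeed, let $H\in\mathcal{S}$, and let $x$ solve (EP) for $G+H$ on a compact convex set $K'\subseteq K$. By the subdifferential sum rule, some $x^*\in\partial G(x,\cdot)(x)$ satisfies $\langle x^*,y-x\rangle+H(x,y)\ge0$ on $K'$. As $x\in S_{\rm EP}(G,x^*)$, we get
$$F_a(x,y)+H(x,y)\ge-\operatorname{err}(G)\qquad\forall a\in A,\ y\in K'.\qquad\square$$

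The next lemma shows that approximate robust solutions can be selected monotonically at no cost.

**Lemma 3.4.** *Assume* (B), *and let $r\ge0$ satisfy one of the following conditions:*

(i) $\min_{x\in K}s(x,x^*)\le r$ *for every* $x^*\in X^*$;

(ii) $\inf_{x^*\in X^*}s(x,x^*)\le r$ *for every* $x\in K$.

*Then there is a surjective maximal monotone operator $T$ such that $x\in K$ and $s(x,x^*)\le r$ for all $(x,x^*)\in\operatorname{gph}T$.*

*Proof.* The function
$$h(x,x^*)=\sup_{y\in K}\big(\langle x^*,y\rangle-f(x,y)\big)-r+\delta_K(x)$$
is proper, convex and lower semicontinuous. For $x\in K$ it equals $s(x,x^*)+\langle x^*,x\rangle-r$. Its conjugate
$$\psi(y,y^*)=\sup_{x,x^*}\big(\langle y^*,x\rangle+\langle x^*,y\rangle-h(x,x^*)\big)$$
therefore satisfies
$$\psi(y,y^*)-\langle y^*,y\rangle=r+\sup_{x\in K,\ x^*\in X^*}\big(\langle x^*-y^*,y-x\rangle-s(x,x^*)\big).$$

We claim that the right-hand side is nonnegative. In case (i), choose $x^*=y^*$. In case (ii), choose $x=y$ if $y\in K$. If $y\notin K$, let $x$ be the projection of $y$ on $K$ and $x^*=t(y-x)$. By (2), the expression in brackets then tends to $+\infty$ with $t$.

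Let $T$ be given by Proposition 2.2. For $(x,x^*)\in\operatorname{gph}T$, the Fenchel–Moreau theorem yields
$$h(x,x^*)=\sup_{y,y^*}\big(\langle y^*,x\rangle+\langle x^*,y\rangle-\psi(y,y^*)\big)\le\langle x^*,x\rangle.$$
This means that $x\in K$ and $s(x,x^*)\le r$. The domain of $T$ is thus bounded, so $T$ is surjective. □

We now pass from $T$ to a saddle function. The formula below is a truncated version of the partial conjugation of the Fitzpatrick function used in [4]. The truncation makes the result real-valued.

**Theorem 3.5.** *Assume* (B). *There exists $G\in\mathcal{S}$ such that $G\le f+\rho$ on $K\times K$ and $\operatorname{err}(G)=\rho$. Moreover, for every $x\in K$ there is $x^*\in X^*$ with $s(x,x^*)\le\rho$, and*
$$\rho=\sup_{x\in K}\ \inf_{x^*\in X^*}s(x,x^*).\tag{3}$$

*Proof.* Take $T$ from Lemma 3.4(i) with $r=\rho$. The set $\Gamma=\{(z,z^*)\in\operatorname{gph}T:z^*\in B\}$ is nonempty and bounded, so
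$$G(x,y)=\min_{v^*\in B}\ \sup_{(z,z^*)\in\Gamma}\big(\langle z^*,y-z\rangle+\langle v^*,z-x\rangle\big)$$
is real-valued. The supremum is affine in $x$ and jointly convex in $(y,v^*)$. Hence $G$ is concave in $x$ and convex in $y$.

On the diagonal,
$$G(x,x)=\min_{v^*\in B}\ \sup_{(z,z^*)\in\Gamma}\langle z^*-v^*,x-z\rangle.$$
Since $T$ is surjective, we may choose $z^*=v^*$, and so $G(x,x)\ge0$. The operator $T^{-1}+\partial\delta_B$ is maximal monotone with bounded domain, hence surjective. Thus there are $v^*\in B$ and $v\in T^{-1}(v^*)$ with $x-v\in\partial\delta_B(v^*)$. For $(z,z^*)\in\Gamma$ we then have
$$\langle z^*-v^*,x-z\rangle=\langle z^*-v^*,x-v\rangle-\langle z^*-v^*,z-v\rangle\le0.$$
Therefore $G(x,x)=0$ and $G\in\mathcal{S}$.

Given $x,y\in K$, choose $v^*\in\partial(-f(\cdot,y))(x)$, which lies in $B$ by (1). For $(z,z^*)\in\Gamma$,
$$\langle z^*,y-z\rangle\le f(z,y)+\rho,\qquad\langle v^*,z-x\rangle\le f(x,y)-f(z,y).$$
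Adding these inequalities gives $G(x,y)\le f(x,y)+\rho$. It follows that $s(x,x^*)\le\rho$ whenever $x\in S_{\rm EP}(G,x^*)$, so $\operatorname{err}(G)=\rho$.

Finally, each $x\in K$ belongs to $S_{\rm EP}(G,x^*)$ for any $x^*\in\partial G(x,\cdot)(x)$, and for such $x^*$ we have $s(x,x^*)\le\rho$. Hence the right-hand side $r$ of (3) is at most $\rho$. The surjectivity in Lemma 3.4(ii) gives $\rho\le r$. □

Adding $d_K(y)^2-d_K(x)^2$ leaves $G$ unchanged on $K\times K$ and makes $-G(\cdot,y)$ super coercive, that is, of superlinear growth. The optimal counterpart can thus be chosen so that the strong duality result of [5, Corollary 3.3] applies to it.

The theorem also shows that the conclusion of Proposition 3.1 is not due to the particular form of (C′).

**Corollary 3.6.** *Assume* (B). *The robust problem is solvable under every linear perturbation if and only if, for every $x^*$, the set $S_{\rm EP}(F_a,x^*)$ does not depend on $a$.*

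*Proof.* Solvability under every perturbation means that $\rho=0$. In this case Theorem 3.5 gives $G\in\mathcal{S}$ with $G\le F_a$ on $K\times K$ for all $a$, and Proposition 3.1 applies. The converse holds because the solution sets are nonempty. □

## 4. A lower bound for minimization problems

In the rest of the paper $F_a(x,y)=c_a(y)-c_a(x)$, where each $c_a:X\to\mathbb{R}$ is convex and (B) holds. It is convenient to write
$$R(x,y)=-f(x,y)=\sup_{a\in A}\big(c_a(x)-c_a(y)\big).$$
For a convex function $c:X\to\mathbb{R}$, let $\operatorname{err}(c)$ be the error of the bifunction $c(y)-c(x)$, and put
$$\rho_{\rm opt}=\inf\{\operatorname{err}(c):\ c:X\to\mathbb{R}\text{ convex}\}.$$

The two quantities have a simple meaning in convex analysis. The inequality $s(x,x^*)\le\varepsilon$ says that $x^*$ is a common $\varepsilon$-subgradient at $x$ of the functions $c_a+\delta_K$. By Lemma 3.4, the intersection of their $\varepsilon$-subdifferentials contains a maximal monotone operator when $\varepsilon=\rho$. It contains $\partial(c+\delta_K)$ exactly when $\varepsilon\ge\operatorname{err}(c)$.

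To bound $\rho_{\rm opt}$ from below we use the cyclic monotonicity of subdifferentials (see Section 24 in [13]), in the following form.

**Lemma 4.1.** *Let $0<\theta<1$, let $x^0,y^1,y^2,\dots\in K$, and set $x^i=(1-\theta)x^{i-1}+\theta y^i$ for $i\ge1$. Then*
$$\rho_{\rm opt}\ge\limsup_{p\to\infty}\frac1p\sum_{i=1}^pR(x^i,y^i).$$

*Proof.* Let $c:X\to\mathbb{R}$ be convex and $x_i^*\in\partial c(x^i)$. The point $x^i$ minimizes $c-\langle x_i^*,\cdot\rangle$ on $K$, and $y^i-x^i=\frac{1-\theta}{\theta}(x^i-x^{i-1})$. Therefore
$$\operatorname{err}(c)\ge R(x^i,y^i)+\langle x_i^*,y^i-x^i\rangle\ge R(x^i,y^i)+\frac{1-\theta}{\theta}\big(c(x^i)-c(x^{i-1})\big).$$
Average over $i=1,\dots,p$. The last terms telescope, and their average tends to $0$ because $c$ is bounded on $K$. □

In the construction below, scenario $k$ penalizes a small $k$-th coordinate, but it is switched off as soon as a later coordinate is not negligible. At any given point essentially one scenario matters, which keeps $\rho$ bounded. A path that raises the coordinates one after the other, however, meets a large regret at each of these steps.

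**Theorem 4.2.** *Let $n\ge10^6$ and $K=\{x\in\mathbb{R}^n:x\ge0,\ \sum_kx_k\le1\}$. There are convex functions $c_0,\dots,c_n:\mathbb{R}^n\to\mathbb{R}$ for which*
$$\rho\le\frac1e+\frac2{\ln n},\qquad\rho_{\rm opt}\ge\ln n-4\ln\ln n-5.$$

*Proof.* Set
$$\ell=\ln n,\qquad\theta=\frac{2\ell^4}{n},\qquad W=n^3e^{\ell^3}.$$
For $n\ge10^6$ we have $1/W\le1/n\le\theta<1/6$ and $\ln W\le2\ell^3$. Let $c_0=0$ and, for $k=1,\dots,n$ and $x\in K$,
$$p_k(x)=1+W\sum_{j>k}x_j,\qquad c_k(x)=\max\Big\{0,\ -\ln(x_k+\theta)-\frac{\ln p_k(x)}{\ell^2}\Big\}.$$
On $K$ the arguments of the logarithms are at least $\theta$. Replacing the logarithm on $(-\infty,\theta]$ by its tangent at $\theta$ extends each $c_k$ to a real-valued convex function on $\mathbb{R}^n$.

*The bound on $\rho$.* We use (3). Fix $x\in K$, and let $i$ be the largest index with $x_i\ge n^{-3}$, or $i=1$ if there is no such index. Consider the affine functions
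$$P(y)=\sum_{k=1}^n\frac{p_k(y)}{p_k(x)}$$
and
$$\alpha(y)=\frac{y_i+\theta}{e(x_i+\theta)}+\frac1\theta\sum_{k>i}y_k+\frac1{\ell^2}\Big(\ell-1+\frac{P(y)}n\Big).\tag{4}$$
The three summands in (4) are nonnegative on $K$. We claim that
$$c_k(x)-c_k(y)\le\alpha(y)\qquad\forall y\in K,\ k=0,\dots,n.\tag{5}$$

This is clear for $k=0$. If $1\le k<i$, then $p_k(x)\ge Wn^{-3}=e^{\ell^3}$, and so
$$\ell^{-2}\ln p_k(x)\ge\ell\ge-\ln(x_k+\theta).$$
Thus $c_k(x)=0$, and (5) follows from $c_k\ge0$.

If $k\ge i$, we start from
$$c_k(x)-c_k(y)\le\max\Big\{0,\ \ln\frac{y_k+\theta}{x_k+\theta}+\frac1{\ell^2}\ln\frac{p_k(y)}{p_k(x)}\Big\}.$$
For $k=i$, the first logarithm is at most the first summand in (4), because $\ln t\le t/e$. For $k>i$, it is at most $\ln(1+y_k/\theta)\le y_k/\theta$, hence at most the second summand. In both cases
$$\ln\frac{p_k(y)}{p_k(x)}\le\ln P(y)\le\ell-1+\frac{P(y)}n.$$
This proves (5).

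Let $x^*=-\nabla\alpha$. By (5), $R(x,y)+\langle x^*,y-x\rangle\le\alpha(x)$ for all $y\in K$. Since $P(x)=n$ and $x_k<n^{-3}$ for $k>i$, we obtain
$$s(x,x^*)\le\alpha(x)\le\frac1e+\frac1{\theta n^2}+\frac1\ell\le\frac1e+\frac2\ell.$$
The first assertion now follows from (3).

*The bound on $\rho_{\rm opt}$.* Let $J=\lceil n/\ell\rceil$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the canonical basis. We apply Lemma 4.1 with $x^0=0$ and with the periodic sequence $(y^i)$ whose period is
$$\mathbf e_1,\ \mathbf e_2,\ \dots,\ \mathbf e_n,\ \underbrace{0,\dots,0}_{J}.$$
Since
$$(1-\theta)^J\le e^{-\theta J}\le e^{-2\ell^3}\le1/W,$$
every period starts from a point whose coordinates have sum at most $1/W$.

Let $x$ be the point reached at the $k$-th step of a period, with $k\le n$. Then $x_k\le\theta+1/W\le2\theta$ and $\sum_{j>k}x_j\le1/W$, so $p_k(x)\le2$. As $c_k(\mathbf e_k)=0$,
$$R(x,\mathbf e_k)\ge c_k(x)\ge-\ln(3\theta)-\ln2=\ln\frac1{6\theta}.$$
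At the remaining $J$ steps $R\ge0$, because $c_0=0$. Using $J\le2n/\ell$ and $0<\ln\frac1{6\theta}\le\ell$, we conclude that
$$\rho_{\rm opt}\ge\frac n{n+J}\ln\frac1{6\theta}\ge\Big(1-\frac2\ell\Big)\ln\frac1{6\theta}\ge\ell-4\ln\ell-\ln12-2.$$
Since $\ln12<3$, the proof is complete. □

**Remark 4.3.** The example can be placed very close to the setting of [5]. Let $A$ be the unit simplex of $\mathbb{R}^{n+1}$, and use the costs $\sum_ka_kc_k+d_K^2$ for $a\in A$. This does not change $R$ on $K\times K$, so it changes neither $\rho$ nor $\rho_{\rm opt}$. The new family meets all the assumptions of Theorem 5.1 in [5], including super coercivity, except that $F_a(x,y)$ is convex in $y$ and affine in $a$ instead of being jointly convex. □

## 5. Sharpness of the lower bound

We now bound $\rho_{\rm opt}$ from above, first in terms of the number of scenarios and then in terms of the dimension. Two observations will be used repeatedly:

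(a) $R(x,z)\le R(x,y)+R(y,z)$ for all $x,y,z$. In particular, $s(x,0)\le R(x,z)+s(z,0)$ for $x,z\in K$.

(b) Subtracting $\langle x^*,\cdot\rangle$ from every $c_a$ turns $s(x,v^*)$ into $s(x,x^*+v^*)$ and leaves $\rho$ unchanged. Hence, when estimating the gap for a fixed perturbation, we may assume that this perturbation is zero.

The constant $e$ comes from the next lemma.

**Lemma 5.1.** *Let $w,z\in K$ and $z_t=w+t(z-w)$. Suppose that $\Delta\ge0$ and $R(x,w)\ge-\Delta$ for all $x\in K$. If $j\ge0$ is an integer and $e^{-j}\le t\le1$, then*
$$R(z_t,z)\le j\big(e\rho+(e-1)\Delta\big).$$

*Proof.* The case $j=0$ is trivial. Otherwise put $\lambda=t^{-1/j}\in[1,e]$. For $0<\sigma\le1/\lambda$, the points $x=z_\sigma$ and $y=z_{\lambda\sigma}$ belong to $K$ and satisfy
$$(y-x)+(\lambda-1)(w-x)=0.$$
By Theorem 3.5 there is $v^*$ with $s(x,v^*)\le\rho$, so
$$R(x,y)+\langle v^*,y-x\rangle\le\rho,\qquad R(x,w)+\langle v^*,w-x\rangle\le\rho.$$
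Adding $\lambda-1$ times the second inequality to the first one cancels the linear terms and gives
$$R(z_\sigma,z_{\lambda\sigma})\le\lambda\rho+(\lambda-1)\Delta\le e\rho+(e-1)\Delta.$$
Sum over $\sigma=t,\lambda t,\dots,\lambda^{j-1}t$ and use (a). □

**Theorem 5.2.** *If $A$ has $m$ elements, $2\le m<\infty$, the average $\overline c=\frac1m\sum_{a\in A}c_a$ satisfies*
$$\operatorname{err}(\overline c)\le\big(2+e\ln(m-1)\big)\rho.$$

*Proof.* Linear perturbations commute with averaging. By (b), it is therefore enough to bound $s(w,0)$ for a minimizer $w$ of $\overline c$ on $K$. Choose $z\in K$ with $s(z,0)\le\rho$, and let $z_t=w+t(z-w)$ for $0\le t\le1$.

From $\overline c(w)\le\overline c(z_t)$ and convexity we get, for every $a$,
$$c_a(w)-c_a(z_t)\le\sum_{b\ne a}\big(c_b(z_t)-c_b(w)\big)\le t\sum_{b\ne a}\big(c_b(z)-c_b(w)\big)\le t(m-1)\rho.$$
Moreover $R(x,w)\ge\overline c(x)-\overline c(w)\ge0$ on $K$, so Lemma 5.1 applies with $\Delta=0$.

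Write $\ln(m-1)=j+\beta$, with $j$ an integer and $0\le\beta<1$, and take $t=e^{-j}$. Then
$$s(w,0)\le R(w,z_t)+R(z_t,z)+\rho\le(e^\beta+ej+1)\rho.$$
The assertion follows from $e^\beta\le1+e\beta$. □

When the scenarios are many, we smooth one of them instead of averaging. We use the logarithmic Laplace transform, as in the entropic barrier of [7]. Inequality (7) below is known (see [8] and [10]), and we include its short proof.

**Theorem 5.3.** *For every family of convex functions satisfying* (B) *in dimension $n\ge1$,*
$$\rho_{\rm opt}\le\Big(1+\Big(e+\frac2{1+\ln n}\Big)\big\lceil\ln\big(7n(1+\ln n)+8\big)\big\rceil\Big)\rho.$$

*Proof.* We may assume that $d=\dim K\ge1$. Integrals over $K$ refer to the $d$-dimensional Lebesgue measure. Fix $a_0\in A$ and $r>\rho$, and put
$$M=n(1+\ln n),\qquad\tau=\frac rM,\qquad\varepsilon=\Big(1+\Big(e+\frac{2n}M\Big)\lceil\ln(7M+8)\rceil\Big)r.$$
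The function
$$\Lambda(x^*)=\tau\ln\int_K\exp\Big(\frac{\langle x^*,x\rangle-c_{a_0}(x)}\tau\Big)\,dx$$
is convex and differentiable. Its gradient $b(x^*)\in K$ is the barycenter of the probability measure on $K$ whose density is proportional to the integrand. We first prove that
$$s(b(x^*),x^*)\le\varepsilon\qquad\forall x^*\in X^*.\tag{6}$$

By (b) we may take $x^*=0$. Let $q=c_{a_0}-\min_Kc_{a_0}$, let $\mu$ be the probability measure on $K$ with density proportional to $e^{-q/\tau}$, and let $b$ be its barycenter. Put $Z(t)=\int_Ke^{-tq/\tau}dx$, and choose $x_0\in K$ with $q(x_0)=0$. For $0<t\le1$, convexity gives
$$Z(1)\ge\int_{x_0+t(K-x_0)}e^{-q/\tau}dx=t^d\int_Ke^{-q(x_0+t(x-x_0))/\tau}dx\ge t^dZ(t).$$
Hence the derivative of $t^dZ(t)$ at $t=1$ is nonnegative, which means that
$$\int_Kq\,d\mu\le d\,\tau\le n\tau.\tag{7}$$

Choose $z\in K$ with $s(z,0)\le\rho$, so that $q(z)\le r$. Let $\theta=1/(M+1)$, and let $\mu'$ be the image of $\mu$ under the map $x\mapsto(1-\theta)x+\theta z$. This map sends $K$ into $K$ and increases $q$ by at most $\theta r$. Comparing densities, we find
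$$\mu'\le(1-\theta)^{-d}e^{\theta r/\tau}\mu=\Big(1+\frac1M\Big)^de^{M/(M+1)}\mu\le e^2\mu\le8\mu.$$
Thus $\nu=(8\mu-\mu')/7$ is a probability measure on $K$ with $\nu\le\frac87\mu$. Let $w\in K$ be its barycenter. By Jensen's inequality and (7),
$$q(w)\le\Delta:=\frac{8nr}{7M}.$$
Consequently $R(x,w)\ge q(x)-q(w)\ge-\Delta$ for all $x\in K$.

The identity $7w=8b-\big((1-\theta)b+\theta z\big)$ can be rewritten as
$$b=w+\frac{z-w}{7M+8}.$$
Lemma 5.1 and the inequality $\frac87(e-1)<2$ now give
$$s(b,0)\le R(b,z)+\rho\le\lceil\ln(7M+8)\rceil\big(e\rho+(e-1)\Delta\big)+\rho\le\varepsilon,$$
which is (6).

It remains to obtain a real-valued counterpart. With $B$ as in (1), define the convex function
$$c(x)=\max_{v^*\in B}\big(\langle v^*,x\rangle-\Lambda(v^*)\big)=(\Lambda+\delta_B)^*(x).$$
Let $x$ minimize $c-\langle x^*,\cdot\rangle$ on $K$. There is $v^*\in\partial c(x)$ with $\langle x^*,y-x\rangle\le\langle v^*,y-x\rangle$ for all $y\in K$. This $v^*$ attains the maximum defining $c(x)$. With $b=b(v^*)$, the optimality condition on the ball $B$ reads $\langle v^*,x-b\rangle=L\|x-b\|$. By (1) and (6), for every $y\in K$,
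$$\begin{aligned}R(x,y)+\langle x^*,y-x\rangle&\le R(b,y)+L\|x-b\|+\langle v^*,y-x\rangle\\&=R(b,y)+\langle v^*,y-b\rangle\le\varepsilon.\end{aligned}$$
Thus $\operatorname{err}(c)\le\varepsilon$. Letting $r$ decrease to $\rho$ ends the proof. □

For $n\ge1$ and $m\in\{2,3,\dots\}\cup\{\infty\}$, let $\kappa(m,n)$ be the least constant such that $\rho_{\rm opt}\le\kappa(m,n)\rho$ for every nonempty compact convex $K\subseteq\mathbb{R}^n$ and every family of at most $m$ convex functions satisfying (B). The value $m=\infty$ places no restriction on the size of the family.

**Theorem 5.4.** *There is an absolute constant $C$ such that, whenever $N=\min\{m,n\}\ge3$,*
$$e\ln N-4e\ln\ln N-C\ \le\ \kappa(m,n)\ \le\ e\ln N+e\ln\ln N+C.$$

*Proof.* The upper bound follows from Theorem 5.2 if $m\le n$ (a family with one element has $\rho_{\rm opt}=0$), and from Theorem 5.3 otherwise.

For the lower bound we may assume that $N$ is large, by increasing $C$. Theorem 4.2 in dimension $N-1$ provides $N$ functions. We regard their simplex as a subset of $\mathbb{R}^{N-1}\times\{0\}\subseteq\mathbb{R}^n$ and let the functions ignore the additional variables. This changes neither $\rho$ nor $\rho_{\rm opt}$, since only the restrictions to $K$ of the costs and of the perturbations enter their definitions. With $\ell=\ln(N-1)$ we get
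$$\kappa(m,n)\ge\frac{\ell-4\ln\ell-5}{1/e+2/\ell}=e\ln N-4e\ln\ln N-O(1).\qquad\square$$

Theorem 5.4 determines the leading term of $\kappa(m,n)$. We do not know whether the terms in $\ln\ln N$ can be removed.

## References

[1] H. Aissi, C. Bazgan, D. Vanderpooten: *Min–max and min–max regret versions of combinatorial optimization problems: a survey*, European J. Oper. Res. 197 (2009) 427–438.

[2] H. H. Bauschke, P. L. Combettes: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York (2011).

[3] A. Beck, A. Ben-Tal: *Duality in robust optimization: primal worst equals dual best*, Oper. Res. Lett. 37 (2009) 1–6.

[4] M. Bianchi, N. Hadjisavvas, R. Pini: *Representative functions of maximally monotone operators and bifunctions*, Math. Program. 168 (2018) 433–448.

[5] M. Bianchi, R. Pini: *A note on Fenchel duality for equilibrium problems*, Minimax Theory Appl. 8 (2023) 409–422.

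[6] E. Blum, W. Oettli: *From optimization and variational inequalities to equilibrium problems*, Math. Student 63 (1994) 123–145.

[7] S. Bubeck, R. Eldan: *The entropic barrier: exponential families, log-concave geometry, and self-concordance*, Math. Oper. Res. 44 (2019) 264–276.

[8] M. Fradelizi: *Sections of convex bodies through their centroid*, Arch. Math. 69 (1997) 515–522.

[9] M. Goerigk, A. Chassein: *On scenario aggregation to approximate robust optimization problems*, arXiv:1611.09754 (2016).

[10] A. T. Kalai, S. Vempala: *Simulated annealing for convex optimization*, Math. Oper. Res. 31 (2006) 253–266.

[11] E. Krauss: *A representation of maximal monotone operators by saddle functions*, Rev. Roumaine Math. Pures Appl. 30 (1985) 823–837.

[12] J.-E. Martínez-Legaz, B. F. Svaiter: *Minimal convex functions bounded below by the duality product*, Proc. Amer. Math. Soc. 136 (2008) 873–878.

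[13] R. T. Rockafellar: *Convex Analysis*, Princeton University Press, Princeton (1970).

[14] Y. Xie, U. V. Shanbhag: *On robust solutions to uncertain linear complementarity problems and their variants*, SIAM J. Optim. 26 (2016) 2120–2159.
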